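# Exact Algorithms and Conditional Lower Bounds for Storage Allocation of Wide Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact solution of allocation problems in which every request is *wide*: it demands more than $1/(k+1)$ of the resource, for a fixed integer $k$. The known dynamic programs take time $n^{O(k)}$ for the *Bandwidth Allocation Problem* (BAP), and $n^{O(k^2)}$ for its contiguous version, the *Storage Allocation Problem* (SAP). We ask whether contiguity really squares the exponent. Under the Strong Exponential Time Hypothesis (SETH) it does, and we determine the leading constant. We solve wide SAP in time $n^{k^2/4+O(k)}$, and show that under SETH it requires time $n^{k^2/4-O(k)}$. For *Dynamic Storage Allocation* (DSA), the problem of deciding whether all the requests fit, we prove the corresponding bounds $n^{k^2/8\pm O(k)}$. The lower bounds hold even when all demands are within a factor $1+\gamma$ of each other, for any fixed $\gamma>0$. They are obtained by turning the memory into a queue, in which numbers of $\Theta(k\log n)$ bits travel from the floor to the ceiling.

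## 1 Introduction

An allocation instance consists of $n$ requests for a resource of capacity 1. Each request has a time interval, a demand and a profit. BAP asks for a most profitable set of requests whose total demand never exceeds the capacity. In SAP each accepted request must also receive a contiguous block, which it keeps until it ends. Geometrically, a request is a rectangle that slides vertically, and its demand is its *height*. In the decision version of DSA there are no profits, and the question is whether all the rectangles can be placed without overlap.

Bar-Yehuda, Beder and Cohen [2] approximate BAP and SAP by separating the requests of height at most $\epsilon$ from the others, and solving the problem on the latter exactly. They treat the two problems in parallel and reach the same performance guarantee. The running times of the exact step are very different, however: $n^{O(1/\epsilon)}$ for BAP [2, Fact 1], and $O(n^{1/\epsilon^2+1})$ for SAP [2, Lemma 4].

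The square arises as follows. Let $k=\lfloor 1/\epsilon\rfloor$. The dynamic program remembers up to $k$ rectangles, and the position of each is a sum of up to $k$ heights. This looks wasteful, since only $k$ rectangles are present at any moment and they lie in the plane. Can their positions really carry $k^2\log n$ bits that an algorithm is forced to take into account?

### 1.1 Prior Work and Our Contribution

Requests of equal height can be allocated optimally in polynomial time, as shown by Arkin and Silverberg [1]. Calinescu et al. [5] gave the dynamic program for wide BAP. Chen et al. [6] gave a pseudo-polynomial algorithm for SAP with few simultaneously active requests. The algorithm of [2] makes it polynomial for wide requests by letting the rectangles fall under gravity. Dynamic programming over wide requests remains a component of later approximation algorithms, such as the $(2+\epsilon)$-approximation of Bar-Yehuda et al. [3] and the $(63/32+\epsilon)$-approximation of Mömke and Wiese [10]. For bin packing with few bins, Bringmann et al. [4] proved tight conditional lower bounds on pseudo-polynomial algorithms, with exponents linear in the number of bins. We know of no exponent below $k^2$ for wide SAP, and of no superlinear lower bound on the exponent for wide SAP or DSA.

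Our results are summarized below. Here $k$ is fixed, all heights exceed $1/(k+1)$, and $L$ is the length of the input.

| Problem | Algorithm | Impossible under SETH |
|---|---|---|
| BAP | $n^{k}L^{O(1)}$ | $O(L^{k-\gamma})$, for $k\ge2$, $\gamma>0$ |
| DSA | $n^{(k+1)^2/8}L^{O(1)}$ | $O(L^{k^2/8-6k})$, for $k\ge 50$ |
| SAP | $n^{(k+1)^2/4}L^{O(1)}$ | $O(L^{k^2/4-8k})$, for $k\ge 50$ |

The first row is easy and serves as a comparison. The other two are our contribution. In the terms of [2], the exponent $1/\epsilon^2$ can be lowered to $1/(4\epsilon^2)+O(1/\epsilon)$, and under SETH its leading term cannot be lowered further. The same reduction shows that wide SAP and DSA are W[2]-hard with parameter $k$. The lower bounds concern exact algorithms, and the one for SAP uses non-uniform profits.

The algorithms combine the gravity of [2] with the upward push that is also used in [10]. The lower bounds start from the splitting of a formula's variables into blocks, as in Pătraşcu and Williams [11]. From Lokshtanov et al. [9] we take the idea of passing along a state that can change in only one direction. They stabilize such a state by repetition. Ours may change too many times for that, so we use nested checksums.

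## 2 Preliminaries

### 2.1 Problem Formulation

A request $I$ has an open time interval, a height $b(I)$ and a profit $p(I)$, all given by rational numbers. It is *active* during its interval, and two requests *overlap* if their intervals intersect. A SAP solution is a set $\mathcal S$ of requests with positions $Y(I)\in[0,1-b(I)]$, such that overlapping requests receive disjoint segments $(Y(I),Y(I)+b(I))$. A DSA solution is a SAP solution that contains all the requests.

An instance is *$k$-wide* if all its heights exceed $1/(k+1)$. At most $k$ requests of a solution are then active at any time. In the reductions we use an integer capacity, which is scaled to 1 at the end. Constant factors in running times may depend on $k$, but the degree in $L^{O(1)}$ does not.

### 2.2 Block Satisfiability

The Exponential Time Hypothesis (ETH) states that for some $\gamma>0$, 3-SAT on $N$ variables has no $O(2^{\gamma N})$-time algorithm. SETH states that for every $\gamma>0$ there is a $w$ such that $w$-SAT has no $O(2^{(1-\gamma)N})$-time algorithm [8].

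An instance of *$q$-Block SAT* has variables $u_1,\dots,u_q\in\{0,\dots,D-1\}$ and $C\ge1$ clauses. A clause is a tuple $(Q_1,\dots,Q_q)$ of subsets of the domain. It is satisfied if $u_i\in Q_i$ for some $i$.

**Fact 1.** *Let $1\le\alpha<q$. If $q$-Block SAT can be solved in time $D^{\alpha}(C+\log D)^{O(1)}$, then satisfiability of CNF formulas with $N$ variables and $C$ clauses can be decided in time $2^{\alpha N/q}(N+C)^{O(1)}$, and SETH fails. Moreover, Block SAT is W[2]-hard with parameter $q$.*

*Proof.* Split the Boolean variables into $q$ groups. Let $u_i$ encode an assignment to group $i$, so that $D=2^{\lceil N/q\rceil}$. For the second statement, let the domain be the vertex set of a graph. For each vertex take the clause in which every $Q_i$ is its closed neighborhood. This expresses Dominating Set, which is W[2]-hard [7]. □

## 3 Bounds for BAP

The following lemma introduces a device that we use again later. When profits equal lengths, a solution of the highest conceivable profit must keep exactly $k$ requests active.

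**Lemma 1.** *$k$-wide BAP can be solved in time $n^kL^{O(1)}$. Under SETH it cannot be solved in time $O(L^{k-\gamma})$ for any $k\ge2$ and $\gamma>0$.*

*Proof.* For the algorithm, sweep the endpoints and keep the best profit for each feasible set of at most $k$ active requests.

For the lower bound, take an instance of $k$-Block SAT and let the capacity be $k(k+1)-1$. Number the pairs $(i,v)$ of a variable and a value by $\iota=1,\dots,kD$. Put $\Lambda=kD+1$ and $\tau^*=k+2C\Lambda+1$.

For each $i$ create a request $(0,i)$. For each pair $(i,v)$ cut the interval $(i,\tau^*)$ at the points $k+j\Lambda+\iota$, $0\le j<2C$, into a chain of requests numbered $0,\dots,2C$. Request $2c-1$ of the chain has height $k+1$ if $u_i=v$ does not satisfy clause $c$. All other requests have height $k$. Profits equal lengths.

A set of profit $k\tau^*$ with at most $k$ requests active at a time consists of the requests $(0,i)$ and one whole chain for each $i$. At any time, the numbers of its active chain requests differ by at most one, and at time $k+j\Lambda$, $j\ge 1$, they all equal $j$. The set therefore exceeds the capacity exactly when the chosen values violate a clause. There are $O(kCD)$ requests, so Fact 1 applies. □

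## 4 SAP and DSA algorithms

For $0\le d<k$ let $\mu(d)=\min\{d,k-1-d\}$. Call $d$ *low* if $\mu(d)=d$, and *high* otherwise. Consider the sequences $I=J_0,J_1,\dots,J_r$ with $0\le r\le\mu(d)$ in which consecutive requests overlap. Let $\mathcal Y_d(I)$ be the set of their sums $b(J_1)+\dots+b(J_r)$ if $d$ is low, and the set of the values $1-b(I)-b(J_1)-\dots-b(J_r)$ if $d$ is high.

**Lemma 2.** *The requests of any solution to a $k$-wide instance can be given labels $d(I)\in\{0,\dots,k-1\}$ and new feasible positions in $\mathcal Y_{d(I)}(I)$, so that overlapping requests have different labels.*

*Proof.* Write $J\prec I$ if the two requests overlap and $J$ lies below $I$. A chain $J_1\prec\dots\prec J_r$ has total height at most 1, so $r\le k$. Let $d(I)$ be the largest number of requests that precede $I$ in a chain. At most $k-1-d(I)$ requests can follow $I$ in a chain, and $J\prec I$ implies $d(J)<d(I)$.

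Let $Y^-(I)$ be the largest total height of the requests preceding $I$ in a chain. Let $Y^+(I)$ be $1-b(I)$ minus the largest total height of the requests following $I$ in a chain. Both assignments are feasible and respect $\prec$, and $Y^-\le Y\le Y^+$.

Use $Y^-$ for low labels and $Y^+$ for high labels. These positions lie in $\mathcal Y_{d(I)}(I)$. If $J\prec I$ use different rules, then $J$ is low and $I$ is high. In this case $Y^-(J)+b(J)\le Y^-(I)\le Y^+(I)$, so the result is feasible. □

A *state* is a set of triples $(I,d,y)$, where $I$ is active, $y\in\mathcal Y_d(I)$, and the labels $d$ are distinct. The table $V$ below maps states to profits. For DSA all profits are 0.

**Algorithm 1** Allocation of wide requests

1. Let $V$ contain only the entry $V[\emptyset]=0$.
2. Scan the endpoints from left to right, taking ends before starts in case of a tie.
   - At the start of $I$, let $V'$ be a copy of $V$ for SAP, and the empty table for DSA. For each state $X$ in $V$, each label $d$ not used in $X$ and each $y\in\mathcal Y_d(I)$, test whether $I$ fits at position $y$ together with $X$. If it does, set $V'[X\cup\{(I,d,y)\}]=V[X]+p(I)$. Replace $V$ by $V'$.
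   - At the end of $I$, delete the triple of $I$ from all states. Among entries that become equal keep the most profitable.
3. Return $V[\emptyset]$, or "infeasible" if $V$ is empty.

**Theorem 1.** *For every fixed $k$, $k$-wide SAP can be solved in time $n^{(k+1)^2/4}L^{O(1)}$, and $k$-wide DSA in time $n^{(k+1)^2/8}L^{O(1)}$.*

*Proof.* Every table entry corresponds to a feasible placement, and by Lemma 2 an optimal one is considered. The work at an endpoint is the number of possible states times $L^{O(1)}$.

For SAP we have $|\mathcal Y_d(I)|=O(n^{\mu(d)})$, so label $d$ can be used in $O(n^{\mu(d)+1})$ ways. The number of states thus has exponent
$$\sum_d(\mu(d)+1)=\lfloor (k-1)^2/4\rfloor+k\le (k+1)^2/4 .$$

For DSA we first reject the instance if more than $k$ requests are active at some time. Otherwise there are at most $2kn$ ordered pairs of overlapping requests. A sequence $J_1,\dots,J_r$ is determined by the pairs $(J_1,J_2),(J_3,J_4),\dots$ and possibly one more request. Hence $|\mathcal Y_d(I)|=O(n^{\lceil\mu(d)/2\rceil})$. There are only $k$ choices for the active request $I$, so the exponent is $\sum_d\lceil\mu(d)/2\rceil\le(k+1)^2/8$. □

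## 5 SAP and DSA lower bounds

The reduction makes the above counts nearly tight. A chain of rectangles from the floor to the ceiling checks one inequality, and the chain climbs as time passes. In the lower half of the memory it adds up the digits of one number. In the upper half it subtracts the digits of a later number. Almost $k$ such chains are climbing at any time, one above the other.

A chain needs $\sigma$ rectangles per digit, where $\sigma=1$ for SAP and $\sigma=2$ for DSA. We treat both cases together. We first construct the inequalities, and then the rectangles.

### 5.1 From clauses to a queue of inequalities

Consider an ordered list $z_1,\dots,z_T$ of variables with finite domains. We call $t$ the *step* of $z_t$. An *inequality* has the form
$$g_1(z_{t_1})+\dots+g_r(z_{t_r})\le0,\qquad t_1<\dots<t_r,$$
where the $g_i$ are integer functions given by tables. It comes with an integer *base* $\beta\ge0$, and it is *alive* in steps $t_1$ through $t_r$. In step $t_i$ it *occupies* the levels $\beta+\sigma(i-1),\dots,\beta+\sigma i$. Strictly between steps $t_i$ and $t_{i+1}$ it occupies only the level $\beta+\sigma i$.

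**Definition 1.** *A sequence of inequalities is a conveyor if their first steps strictly increase, their last steps strictly increase, and whenever two of them are alive in the same step, all the levels of the earlier one exceed all the levels of the later one. Its height is one more than the highest level occupied.*

**Lemma 3.** *Let $m\ge3$, $P=\sigma(m-1)$ and $q=(P-1)m$. An instance of $q$-Block SAT can be transformed into a system of inequalities that is solvable if and only if the instance is satisfiable. The system has the following properties.*

1. *It is the union of an auxiliary conveyor of height $3\sigma+1$, whose inequalities have 3 terms, and a main conveyor of height $\sigma(2m+1)$, whose inequalities have $2m$ terms.*
2. *It has $m^{O(1)}C$ variables, each occurring in one, two or three inequalities.*
3. *With $M=PD$, all domains have size at most $\Delta=2PmM+1$, and all terms have absolute value at most $G=PmM^m$.*

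*Proof.* A *word* $a$ consists of $m$ digits $x_{a,1},\dots,x_{a,m}\in\{0,\dots,M-1\}$. *Generation* $h$ consists of the words $hP,\dots,hP+P-1$. We use the generations $0,\dots,2(2m+C-1)$. For each word $a$ outside the last generation, the main conveyor contains the inequality
$$\sum_{j=1}^m M^{j-1}x_{a,j}-\sum_{j=1}^m M^{j-1}x_{a+P,j}\le0. \tag{1}$$

Write $a=\sigma\rho+c$ with $0\le c<\sigma$. Inequality $a$ has base $\beta_a=\sigma-1-c$. We order the digits lexicographically, giving $x_{a,j}$ the key $(\rho+j,-j,c)$. Other variables will be inserted between them later.

**Claim 1.** *The inequalities (1) form a conveyor.*

*Proof.* The $i$-th term of inequality $a$ has key
$$\kappa(a,i)=\begin{cases}(\rho+i,\,-i,\,c)& i\le m,\\ (\rho+i-1,\,m-i,\,c)& i>m.\end{cases}$$
This key strictly increases in $i$ and in $a$. So if two inequalities are alive in a step, all those between them are alive too, and it suffices to compare $a$ with $a+1$.

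Take a step in which both are alive, and let $\beta_{a+1}+\sigma i$ be the highest level of $a+1$. Then $a+1$ has reached its $i$-th term. Since $\kappa(a,i)<\kappa(a+1,i)$, inequality $a$ has already passed its own $i$-th term. In particular $i<2m$.

If $c<\sigma-1$, then $\beta_a=\beta_{a+1}+1$, and we are done. If $c=\sigma-1$, then $\beta_a=0$ and $\beta_{a+1}=\sigma-1$, and $a+1$ has the next value of $\rho$. In this case $\kappa(a,i+1)<\kappa(a+1,i)$: the first coordinate decides when $i=m$, and the second decides otherwise. So $a$ has passed term $i+1$, and its levels are at least $\sigma(i+1)>\beta_{a+1}+\sigma i$. □

Next we impose one *test* on each even generation. Let $\Gamma_j$ be the sum of the $j$-th digits of the words in the generation. Identify the $q$ Block SAT variables with the pairs $(i,j)$, where $0\le i\le P-2$ and $1\le j\le m$. Generation $h$ *encodes* the assignment $u_{i,j}=x_{hP+i,j}\bmod D$. The tests on generations $0,2,4,\dots$ are, in this order:

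- $\Gamma_j\ge M-1$, for $j=m,m-1,\dots,1$;
- "the encoded assignment satisfies the clause", for each of the $C$ clauses;
- $\Gamma_j\le M-1$, for $j=1,2,\dots,m$.

**Claim 2.** *The inequalities (1) and the tests can be satisfied together if and only if the instance is satisfiable.*

*Proof.* Given a satisfying assignment, write it in the first $P-1$ words of every generation. Choose the last word so that every $\Gamma_j$ equals $M-1$. This is possible because $(P-1)(D-1)\le M-1$.

Conversely, let $\mathcal H_j$ be the range of generations from the first test of $\Gamma_j$ to the second. These ranges are nested, with $\mathcal H_m$ the largest. We show by downward induction on $j$ that for each $i$, the digit $x_{hP+i,j}$ is constant for $h\in\mathcal H_j$.

The more significant digits are constant on $\mathcal H_j$ by induction. By (1), each $j$-th digit is therefore nondecreasing in $h$ on this range. Their sum is at least $M-1$ at the beginning of the range and at most $M-1$ at its end, so none of them changes. Thus all the generations in $\mathcal H_1$ encode the same assignment, and it passes all the clause tests. □

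It remains to break up the tests. Let $x^{(1)},\dots,x^{(Pm)}$ be the digits of a tested generation, in order. Its test can be written as $\sum_i\phi_i(x^{(i)})\le0$ with $|\phi_i|\le M$. For a clause, use one minus the number of variables that satisfy it.

Introduce variables $s_0,\dots,s_{Pm}$. The first and last have domain $\{0\}$, and the others range over the integers in $[-PmM,PmM]$. Replace the test by the inequalities
$$s_{i-1}+\phi_i(x^{(i)})-s_i\le0,\qquad i=1,\dots,Pm,$$
all with base 0. They imply the test by summation. Conversely, if the test holds, the partial sums satisfy them. Insert $s_0$ just before $x^{(1)}$, and $s_i$ just after $x^{(i)}$.

The keys of generation $h$ have first coordinate in $(h(m-1),(h+2)(m-1)]$. Hence all the variables of one test can be placed before all those of the next. Two auxiliary inequalities are then alive together only in the step of some $s_i$. There the earlier one occupies the levels $2\sigma,\dots,3\sigma$ and the later one occupies $0,\dots,\sigma$. So they form a conveyor, and the stated bounds follow from the construction. □

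### 5.2 From inequalities to requests

Take the system of Lemma 3, and assume that
$$k\ge 2\sigma m+4\sigma+8. \tag{2}$$
By repeating values we may assume that every domain is $\{0,\dots,\Delta-1\}$. Put $B=6m(G+\Delta)$, and add $B/r$ to each term of each inequality with $r$ terms. The inequalities become
$$f_1(z_{t_1})+\dots+f_r(z_{t_r})\le B,\qquad \Delta\le f_i\le B .$$
Let $A$ be the total number of inequalities, and number those of each conveyor $a=1,2,\dots$. Define
$$R=2AB+1,\qquad W=2R+\Delta-1,\qquad E=W+2AB .$$

Fix any integer $H>E$, and let the capacity be $kH+E$. Every request will have height $H+e$, where $e\in[0,E]$ is its *size*. The instance is therefore $k$-wide.

All requests will lie in a time range $(0,\tau^*)$. A solution is *full* if exactly $k$ of its requests are active at all but finitely many times in this range. In a full solution write $Y(I)=(i-1)H+y$ with $0\le y<H$. We call $i$ the *rank* of $I$, $y$ its *offset*, and $y+e$ its *top*.

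**Lemma 4.** *In a full solution, the intervals of the requests of each rank $1,\dots,k$ tile $(0,\tau^*)$, and all tops are at most $E$. Of two overlapping requests, the top of the one of lower rank is at most the offset of the other. Conversely, ranks and nonnegative offsets with these properties define a full solution.*

*Proof.* When $k$ requests are active, the $i$-th from the bottom satisfies $(i-1)H\le Y\le (i-1)H+E-e$. So its rank is $i$ and its top is at most $E$. For $i<i'$, there are $i'-i-1$ requests between the $i$-th and the $i'$-th. Hence $Y'\ge Y+(i'-i)H+e$, that is, $y'\ge y+e$. The converse follows by substituting $Y=(i-1)H+y$. □

**Layers.** We describe each request by the *layer* in $\{1,\dots,k\}$ for which it is intended.

- Layers 1 to 5 are used to choose the values of the variables.
- Layers 6 and $8+3\sigma$ hold two *walls*.
- Level $\lambda$ of the auxiliary conveyor is layer $7+\lambda$.
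- Level $\lambda$ of the main conveyor is layer $9+3\sigma+\lambda$, which is at most $k$ by (2).

The *floor* $F$ of the auxiliary conveyor is $W$, and that of the main conveyor is $W+AB$.

We now list *events*, and the $i$-th event takes place at time $i$. Each start and each end is a separate event unless we say otherwise. The time $\tau^*$ is one more than the number of events.

**Preamble.** For $i=1,\dots,k-1$ in turn, do the following. A *guard* of size 0 starts on every layer other than $i$ and $i+1$. A request of size $E$ on layer $i$ starts and ends. A request of size $E$ on layer $i+1$ starts and ends. Then the guards end.

Next the two walls start. They have size 0, and they end after all the other events. Then three *props* start, of sizes $W$, $AB$ and $AB$, on layers 5, 7 and $9+3\sigma$ respectively. Then the props end.

**Steps.** For $t=1,\dots,T$ in turn, a *pointer* of size 0 starts on layer 3. There follows one *phase* for each term that involves $z_t$, and then the pointer ends.

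**Phases.** Inequality $a$ of a conveyor, with base $\beta$ and $r$ terms, has *bars* $0,\dots,r$. Bar $i$ lies on the layer of level $\beta+\sigma i$. Let $\pi_r=(a-1)B$, and let $\pi_i=0$ for $i<r$.

Consider term $i$. Write $f=f_i$, and let $\ell$ be the layer just above that of bar $i-1$. The phase of this term consists of the following.

1. If $i=1$, bar 0 starts. Its size is $(A-a)B$.
2. If $\sigma=2$, bar $i$ starts, on layer $\ell+1$. Its size is $\pi_i$.
3. One *trial* is held for each $v\in\{0,\dots,\Delta-1\}$, in nondecreasing order of $f(v)$.
4. Bar $i-1$ ends. Then, if $i=r$, bar $r$ ends.

If $\sigma=1$, bar $i$ lies on layer $\ell$ and consists of $\Delta$ alternative requests, its *variants*. Variant $v$ has size $f(v)+\pi_i$ and starts at the last event of trial $v$. All the variants of a bar end in one event.

**Trials.** The trial of $v$ consists of the following.

1. In one event a *junction* starts. It consists of three requests with the same interval: a *probe* of size $f(v)$ and two *dummies* of size 0. Together they stand for the layers $2$, $4$ and $\ell$.
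2. Two *companions* start, and then they end. One is on layer 1 and has size $R+v+1-f(v)$. The other is on layer 5 and has size $R+\Delta-v-f(v)$. Both sizes lie in $[0,R]$, since $\Delta\le f(v)\le B<R$.
3. In one event the junction ends and three requests start: two *resets* of size $R$ on layers 2 and 4, and a *spacer* of size 0 on layer $\ell$.
4. The resets end, and then the spacer ends.

**Fillers.** Call the requests listed so far *solid*. On each layer $\ell$, remove from $(0,\tau^*)$ the closed intervals of the solid requests. For this purpose a junction counts on each of its three layers, and of the variants of a bar only the last one counts. Since the inequalities form conveyors, the open intervals counted on a layer are disjoint.

Cut the remaining time at the points $\tau\pm\ell/(2k+2)$, for all integers $\tau$. Each resulting interval is a *filler* of size 0 on layer $\ell$. We say that a filler is *around* $\tau$ if it lies between the two cut points nearest to $\tau$. Otherwise it is around its midpoint, which is a half-integer.

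The construction has the following property.

> $(*)$ Except at the times $0$ and $\tau^*$ and at the endpoints of junctions, all the requests that start or end at a given time belong to one layer.

All requests other than variants, dummies, spacers and fillers are *mandatory*. Call a solution *perfect* if it is full and contains all the mandatory requests.

### 5.3 Correctness of the construction

**Lemma 5.** *If the system is solvable, then there is a perfect solution. For $\sigma=2$ it contains all the requests.*

*Proof.* Let $z$ solve the system. For $\sigma=2$ select every request. For $\sigma=1$ select, in each phase of step $t$, only the variant $z_t$. Discard the spacers and fillers of its layer that lie within it, and one dummy from each junction that lies within it.

Each selected request outside a junction gets its layer as its rank. In step $t$, the probe of $v$ gets rank 2 if $v<z_t$, rank 4 if $v>z_t$, and rank $\ell$ if $v=z_t$. The selected dummies take the free ranks of their junction. The requests of each rank then tile $(0,\tau^*)$.

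We first give offsets to the solid requests. We ensure the inequality of Lemma 4 for every two of them that have different ranks and whose *closed* intervals meet.

*Preamble.* The requests of size $E$ and the guards below them get offset 0. The guards above them get offset $E$. The props get offsets $0$, $W$ and $W+AB$. The walls get offsets $W$ and $W+AB$.

*Ranks 1 to 5.* The pointer of step $t$ gets offset $y=R+z_t$, so $R\le y\le W-R$. Requests of rank 1 get offset 0, and those of rank 5 get top $W$. Requests of rank 2 get top $y$, and those of rank 4 get offset $y$. All these sizes are at most $R$, so each request stays within $[0,W]$ and on its side of the pointer.

Resets do not meet companions, so only a probe and a companion could conflict. If $v<z_t$, the probe and the lower companion have total size $R+v+1\le y$. If $v>z_t$, the probe and the upper companion have total size $R+\Delta-v\le W-y$. So there is no conflict.

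*Conveyors.* For inequality $a$ put
$$o_i=F+(A-a)B+f_1(z_{t_1})+\dots+f_i(z_{t_i}).$$
Place bar $i$, or its selected variant, so that its top is $o_i+\pi_i$. Its offset is then $F$ if $i=0$. For $i\ge1$ its offset is $o_{i-1}$ if $\sigma=1$, and $o_i$ if $\sigma=2$. In the phase of term $i$, the selected probe, dummies and spacers of rank $\ell$ get offset $o_{i-1}$, so their tops are at most $o_i$.

The requests of one inequality are thus correctly ordered. Since the inequality holds, they lie within $[F,F+AB]$. More precisely, all but bar 0 have offset at least $F+(A-a)B$, and all but bar $r$ have top at most $F+(A-a+1)B$.

Suppose that requests of inequalities $a<a'$ of the same conveyor meet. Then they meet at an event of a step in which both inequalities are alive, so the request of $a$ has the higher rank. By Definition 1, this step is neither the first step of $a$ nor the last step of $a'$. So the request of $a$ is not its bar 0, and the request of $a'$ is not its last bar. The two are therefore separated by the value $F+(A-a)B$.

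*Fillers.* Let $o(\ell,\theta)$ be the largest top of a selected solid request of rank less than $\ell$ whose closed interval contains $\theta$, or 0 if there is none. A filler of layer $\ell$ around $\theta$ gets offset $o(\ell,\theta)$. Any solid request that overlaps this filler contains $\theta$ in its closed interval. By what we ensured above, the two are correctly ordered.

The function $o$ is nondecreasing in $\ell$, and $o(\ell,\tau\pm\frac12)\le o(\ell,\tau)$ for integers $\tau$. Suppose that two fillers of different layers overlap. By the choice of the cut points, either they are around the same point, or the higher one is around an integer $\tau$ and the lower one is around $\tau\pm\frac12$. In both cases they are correctly ordered, and Lemma 4 completes the proof. □

**Lemma 6.** *If there is a perfect solution, then the system is solvable.*

*Proof.* A selected request that starts at a positive time has the rank of a selected request that ends at that time. At time 0 exactly one request starts on each layer. By $(*)$, there is thus a permutation $\psi$ such that until the first junction, every selected request of layer $\ell$ has rank $\psi(\ell)$.

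If a rank lay strictly between $\psi(i)$ and $\psi(i+1)$, its guard in round $i$ of the preamble would lie above one request of size $E$ and below the other. Its offset would be both at least $E$ and at most 0, which is impossible. So $\psi$ is the identity or the reversal. By reflecting the solution vertically, we may assume that it is the identity. The sizes of the props add up to $E$, so the walls have offsets exactly $W$ and $W+AB$.

**Claim 3.** *Every selected request of a junction for the layers $2,4,\ell$ has rank $2$, $4$ or $\ell$. Every other selected request has its layer as its rank, except that 2 and 4 may be interchanged.*

*Proof.* We use induction on the start time. At times covered by $(*)$, the rank is inherited within a layer. At the start of a junction, the requests that end are fillers of the layers $2$, $4$ and $\ell$, so the claim holds for the junction.

At the end of the junction, the resets and the spacer inherit distinct ranks from $\{2,4,\ell\}$. A reset of rank $\ell$ would lie above the first wall, and its top would be at least $W+R>E$. Both resets are mandatory, so they take the ranks 2 and 4. The spacer, if selected, takes rank $\ell$. □

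Let $y$ be the offset of the pointer of step $t$. The pointer lies between two resets, and the upper one lies below the first wall. Hence $R\le y\le W-R=R+\Delta-1$. Define $z_t=\lfloor y-R\rfloor\in\{0,\dots,\Delta-1\}$.

Consider a phase of step $t$, belonging to term $i$ of an inequality, and the probe of $v=z_t$ in this phase. If the probe had rank 2, it would lie between the lower companion and the pointer, giving $y\ge R+v+1$. If it had rank 4, it would lie with the upper companion between the pointer and the wall, giving $y\le W-(R+\Delta-v)=R+v-1$. Both contradict the definition of $z_t$. So this probe has rank $\ell$.

We claim that
$$\operatorname{top}(\text{bar } i)\ \ge\ \operatorname{top}(\text{bar } i-1)+f_i(z_t)+\pi_i. \tag{3}$$
For $\sigma=2$, the probe overlaps both bars and lies between them, and (3) follows.

For $\sigma=1$, exactly one variant of each bar is selected. Indeed, by Claim 3, only the variants can hold their rank just before their common end. In (3) a bar means its selected variant. The variant of bar $i$ has the same rank as the probe and ends later, so it starts after the probe ends. By the order of the trials, its size is at least $f_i(z_t)+\pi_i$. It overlaps bar $i-1$ and lies above it, and (3) follows.

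Finally, the walls confine the bars of inequality $a$ to $[F,F+AB]$. Bar 0 has top at least $F+(A-a)B$. Summing (3) over $i$ gives
$$F+AB\ \ge\ F+(A-a)B+\sum_i f_i(z_{t_i})+(a-1)B,$$
that is, $\sum_i f_i(z_{t_i})\le B$. □

We now combine Lemmas 3, 5 and 6.

**Theorem 2.** *The following statements hold, even for instances whose heights are within a factor $1+\gamma$ of each other, for any fixed $\gamma>0$.*

1. *Under SETH, for every fixed $k\ge50$, $k$-wide SAP cannot be solved in time $O(L^{k^2/4-8k})$, and $k$-wide DSA cannot be solved in time $O(L^{k^2/8-6k})$.*
2. *Under ETH, neither problem can be solved in time $g(k)L^{o(k^2)}$, for any function $g$.*
3. *Both problems are W[2]-hard with parameter $k$.*

*Proof.* Take $H=\lceil E/\gamma\rceil+E$, so that $H>E$ and the heights are within a factor $1+\gamma$. Let $m$ be the largest integer that satisfies (2).

For SAP take $\sigma=1$. The profit of a request is its length, plus 1 if it is mandatory. At most $k$ requests of a solution are active at a time. So its profit is at most $k\tau^*$ plus the number of mandatory requests, with equality exactly when it is perfect. Here $m=\lfloor k/2\rfloor-6$, and
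$$q=m(m-2)\ge\frac{(k-13)(k-17)}4>\frac{k^2}4-8k .$$

For DSA take $\sigma=2$. There are no variants, so exactly $k$ requests of the instance are active at all but finitely many times. Every DSA solution is therefore perfect. Conversely, Lemma 5 gives a DSA solution whenever the system is solvable. Here $m=\lfloor k/4\rfloor-4$, and
$$q=m(2m-3)\ge\frac{(k-19)(k-25)}8>\frac{k^2}8-6k .$$

In both cases Lemmas 3, 5 and 6 reduce $q$-Block SAT to the $k$-wide problem. There are $O(T\Delta+k^2)$ events, and hence $n=k^{O(1)}CD$ requests. All numbers have $O(k\log(kCD))$ bits. The instance is built in time $k^{O(1)}CD\log^{O(1)}(CD)$.

For fixed $k$, an $O(L^\alpha)$-time algorithm with $\alpha\ge1$ therefore solves $q$-Block SAT in time $D^\alpha(C+\log D)^{O(1)}$. By Fact 1, SETH implies $\alpha\ge q$, which proves the first statement.

An exponent $o(k^2)$ makes $\alpha/q$ arbitrarily small for a large fixed $k$. By Fact 1 this contradicts ETH, which proves the second statement.

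For the third, take a Block SAT instance with $q_0$ variables. Choose $k=O(\sqrt{q_0})$ with $k\ge50$ and $q\ge q_0$, and add variables that satisfy no clause. The reduction then runs in polynomial time, and Fact 1 applies. □
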